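# Rank Centrality Is Eight-Ninths Efficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank Centrality estimates the scores of the Bradley–Terry–Luce (BTL) model by the stationary distribution of a random walk built from pair-wise comparisons. Negahban, Oh and Shah, who proposed it, could not tell its Euclidean error apart from the Cramér–Rao bound in simulations, and suggested that it may be exactly optimal. Later work showed that it loses a factor that depends on the scores. For log-scores this factor is unbounded.

We determine the largest possible loss in the original setting: Euclidean error of the scores, with pairs sampled at random. It is $9/8$. The mean squared error of Rank Centrality is at most $9/8+o(1)$ times the local minimax risk, whatever the dynamic range of the scores. The only condition is that the sampling probability exceed the largest normalized score by more than a logarithmic factor. Scores with two levels show that $9/8$ cannot be lowered. Thus the most that any estimator can gain in root mean squared error is a factor $\sqrt{9/8}\approx1.06$.

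We also find the minimax normalized error over scores of large dynamic range $b$. With average degree $d\gg b\log(nk)$ and $k$ comparisons per pair, it is $(1+o(1))\sqrt{b/(kd)}$, and Rank Centrality attains it.

## 1. Introduction

Scores for players, products or opinions often have to be inferred from the outcomes of pair-wise comparisons. One can fit the BTL model by maximum likelihood, or one can compute a single eigenvector, as Rank Centrality does. Choosing between them requires knowing how much accuracy the simpler method gives up.

Negahban, Oh and Shah (2017) studied this question when each pair of $n$ items is selected with probability $d/n$ and then compared $k$ times. Let $w$ be the vector of true scores, normalized to sum to one. Let $b=\max_{i,j}w_i/w_j$, and let $\pi$ be the output of Rank Centrality. They proved that $\|\pi-w\|/\|w\|=O(b^{5/2}\sqrt{\log n/(kd)})$ with high probability, and that no estimator has worst-case error of smaller order than $\frac{b-1}{b+1}(kd)^{-1/2}$.

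Their simulations showed much more. For every value of $k$, $d$ and $b$ that they tried, the errors of Rank Centrality and of the maximum likelihood estimator (MLE) nearly coincided with the Cramér–Rao bound. This paper determines how far that observation holds.

**Related work.** The eigenvector behind Rank Centrality appears for round-robin tournaments in Daniels (1969). For bounded $b$, Chen et al. (2019) removed the logarithm from the upper bound above. The explicit dependence on $b$ has also been improved. For example, the general-graph result of Yang and Ma (2026) bounds the entrywise error of the log-scores by $O(b\log^{3/2}n/\sqrt{kd})$. Such bounds do not identify leading constants.

The closest works are Chen, Gao and Zhang (2022) and Gao, Shen and Zhang (2023), both for bounded $b$. The first shows that Rank Centrality has a worse constant than the MLE in top-$K$ ranking. The second derives the asymptotic variance of each coordinate of both estimators and proves a local minimax bound for the log-scores. It concludes that the MLE attains the optimal constant and Rank Centrality does not. The per-item variances used below are the ones found in these papers. Their ratio can be of order $b$, so they suggest that Rank Centrality deteriorates as the scores spread out. Chen (2023) gives further arguments in that direction.

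Rank Centrality is known to be efficient when all scores are equal (see also Selby 2024). Efficiency can be restored in general by reweighting the walk with estimated scores and running it again (Maystre and Grossglauser 2015, Fan et al. 2026). We know of no earlier result that determines the worst-case efficiency of the original algorithm over all score vectors. The classical model for such a result is the theorem of Hodges and Lehmann (1956) that the efficiency of the Wilcoxon test relative to the $t$-test is never below $0.864$.

**Our contributions.** We prove that the worst-case efficiency of Rank Centrality, in the metric and sampling model of Negahban et al., is exactly $8/9$. The core of the proof is a new inequality, valid for every positive vector $w$ that sums to one:
$$
\sum_i \frac{w_i}{\big(\sum_j \frac{w_j}{w_i+w_j}\big)^2}\;\le\;\frac98\,\sum_i\frac{w_i}{\sum_j \frac{w_j}{(w_i+w_j)^2}} .
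$$
It does not hold term by term with any constant.

We then show that the two sums govern, respectively, the risk of Rank Centrality and a lower bound for all estimators. These statements are non-asymptotic, and their error terms involve only the largest score. The smallest score may be arbitrarily close to zero, and the random walk need not be irreducible. As a consequence, we close the gap in $b$ between the two bounds of Negahban et al., including the leading constant. Two examples show that no bound on the inefficiency survives a change to log-scores or to general comparison graphs.

**Organization.** Section 2 sets up the problem, Section 3 states the results, and Section 4 proves them. Section 5 lists what remains open.

**Notation.** The letters $c,c',C$ denote positive absolute constants, which may differ between occurrences. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the operator norm, and $x_+=\max(x,0)$. Unrestricted sums run over $[n]=\{1,\dots,n\}$, where $n\ge2$.

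## 2. Model, Problem Statement and Algorithm

### 2.1. Model

**Scores.** Item $i$ has score $w_i>0$, with $\sum_iw_i=1$. Item $j$ beats item $i$ with probability
$$q_{ij}=\frac{w_j}{w_i+w_j}.$$
The same formula defines $q_{ii}=1/2$. We write $\mu=\max_iw_i$, and $\mathcal S_b$ for the set of score vectors with $\max_{i,j}w_i/w_j\le b$.

**Sampling model.** Each pair belongs to the edge set $E$ independently with probability $p=d/n\in(0,1]$. Each pair in $E$ is compared $k\ge1$ times, independently. For $(i,j)\in E$, let $a_{ij}=1-a_{ji}$ be the fraction of these comparisons won by $j$. All other $a_{ij}$ are zero.

### 2.2. Rank Centrality

The algorithm runs the random walk that moves from $i$ to $j\ne i$ with probability $a_{ij}/d_{\max}$, where $d_{\max}$ is the largest degree, and otherwise stays at $i$. It outputs a stationary distribution, that is, a probability vector $\pi$ with
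$$
\sum_{j}(a_{ij}\pi_i-a_{ji}\pi_j)=0\qquad\text{for all }i. \tag{1}
$$
If (1) has several solutions, our theorems hold for any choice among them.

### 2.3. The benchmark

Let $\mathcal N_\eta(w)$ be the set of score vectors $w'$ with $|\log(w_i'/w_i)|\le\eta$ for all $i$. The *local minimax risk* is
$$
R_\eta(w)=\inf_{\hat w}\ \sup_{w'\in\mathcal N_\eta(w)}\mathbb E_{w'}\|\hat w-w'\|^2 .
$$
The infimum covers all estimators, including biased ones and ones designed with knowledge of $w$. Expectations are over both the graph and the outcomes. Our small parameter is
$$
\varepsilon=\frac{\mu\log(nk)}{p}.
$$
If $w\in\mathcal S_b$, then $\mu\le b/n$, and so $\varepsilon\le b\log(nk)/d$. However, $\varepsilon$ can be small while $b$ is arbitrarily large.

## 3. Main Results

### 3.1. Rank Centrality: Worst-case efficiency

**Theorem 1.** *Put $\eta=\varepsilon^{1/3}$.*

*(a) For all $n,k,p$ and $w$ with $\varepsilon\le c$,*
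$$
\sup_{w'\in\mathcal N_\eta(w)}\mathbb E_{w'}\|\pi-w'\|^2\;\le\;\Big(\frac98+C\eta\Big)R_\eta(w).
$$

*(b) For every $\delta>0$ there is an integer $b$ with the following property. Let $n\to\infty$ through multiples of $b+2$, with $k$ fixed and $d/(\log n)^{3/2}\to\infty$. Give $2n/(b+2)$ items a score proportional to $b$, and the others a score proportional to $1$. Then $\varepsilon\to0$, and for all large $n$ the normalized MLE $\hat w^{\rm ML}$ satisfies*
$$
\mathbb E_w\|\pi-w\|^2\;\ge\;\Big(\frac98-\delta\Big)\sup_{w'\in\mathcal N_\eta(w)}\mathbb E_{w'}\|\hat w^{\rm ML}-w'\|^2 .
$$
*In particular, the constant $9/8$ in (a) is the best possible.*

When the MLE does not exist, we take $\hat w^{\rm ML}$ to be uniform. The next three theorems are the ingredients of Theorem 1.

### 3.2. A sharp inequality between two variances

Define
$$
g_i=\sum_j\frac{w_j}{w_i+w_j},\qquad h_i=\sum_j\frac{w_j}{(w_i+w_j)^2},\qquad
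V_{\rm RC}=\sum_i\frac{w_i}{g_i^2},\qquad V_*=\sum_i\frac{w_i}{h_i}.
$$
The sums over $j$ include $j=i$.

**Theorem 2.** *Let $w_1\ge\dots\ge w_n>0$ sum to one. For every $K\in[n]$,*
$$
\sum_{i\le K}\frac{w_i}{g_i^2}\;\le\;\frac98\sum_{i\le K}\frac{w_i}{h_i}.
$$
*In particular, $V_{\rm RC}\le\frac98V_*$. For the scores of Theorem 1(b), $V_{\rm RC}/V_*=9/8-O(1/b)$, uniformly in $n$.*

For $K=1$ this is the Kantorovich inequality, because the numbers $w_1+w_j$ lie within a factor of two of each other. For a weak item $i$, the numbers $w_i+w_j$ can vary without limit, and so can $h_i/g_i^2$. The theorem says that the total nevertheless obeys the same bound as the best item.

### 3.3. Rank Centrality: Exact error for random graphs

**Theorem 3.** *If $\varepsilon\le c$, then*
$$
(1-C\sqrt\varepsilon)\,\frac{V_{\rm RC}}{kp}\;\le\;\mathbb E\|\pi-w\|^2\;\le\;(1+C\sqrt\varepsilon)\,\frac{V_{\rm RC}}{kp}.
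$$

**Remarks.** For bounded $b$ and polynomial $k$, the relative error vanishes as soon as $d/\log n\to\infty$. The entrywise expansions of Gao et al. (2023) need bounded $b$ and $d/(\log n)^{3/2}\to\infty$.

A condition of this form is necessary. Take $k=1$, and let item $1$ be the best. It is undefeated with probability $\prod_{j\ne1}(1-pq_{1j})\ge e^{-2p/\mu}$, and in that case the point mass at item $1$ solves (1). If $\mu\le p\le\frac14\mu\log(1/\mu)$, this contributes at least $(1-\mu)^2\sqrt\mu$ to the risk. By contrast, $V_{\rm RC}/p\le4\mu$ by Lemma 1 below.

### 3.4. Information-theoretic lower bound

**Theorem 4.** *For all $n,k,p,w$ and $\eta>0$,*
$$
R_\eta(w)\;\ge\;\Big(1-8\eta-2\mu-\frac{1520\,\mu}{kp\,\eta^2}\Big)\frac{V_*}{kp}.
$$

Theorems 3 and 4 also determine the worst case over the class $\mathcal S_b$ used by Negahban et al.

**Theorem 5.** *Suppose that $\varepsilon_b=b\log(nk)/d\le c$. Then*
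$$
\sup_{w\in\mathcal S_b}\frac{\mathbb E\|\pi-w\|^2}{\|w\|^2}\le(1+C\varepsilon_b^{1/2})\frac{(b+1)^2}{b\,kd},
\qquad
\inf_{\hat w}\sup_{w\in\mathcal S_b}\frac{\mathbb E\|\hat w-w\|^2}{\|w\|^2}\ge(1-C\varepsilon_b^{1/3}-Cb^{-1/2})\frac{b}{kd}.
$$

In this range, the factor $b^{5/2}\sqrt{\log n}$ can therefore be lowered to $\sqrt b$ in root mean square, and no further. As $b\to\infty$ and $\varepsilon_b\to0$, Rank Centrality is minimax with the exact constant.

### 3.5. Discussion of results

Theorem 1 depends on both the metric and the sampling model.

For log-scores, the analogues of $V_{\rm RC}$ and $V_*$ are $\sum_i1/(w_ig_i^2)$ and $\sum_i1/(w_ih_i)$ (Gao et al. 2023). Give half of the items a score proportional to $b$, and half a score proportional to $1$. Each weak item has $w_i=2/(n(b+1))$ and $g_i\le n$, while every item has $w_ih_i\ge n/8$. The ratio of the two sums is thus at least $(b+1)/32$.

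For general graphs, the ratio is unbounded even in the Euclidean metric. Below, the spectral gap is one minus the largest modulus of a nontrivial eigenvalue of the simple random walk.

**Proposition 1.** *For each integer $b\ge2$, there are a fixed comparison graph with spectral gap at least $1/3$ and a vector $w\in\mathcal S_b$ such that*
$$
\lim_{k\to\infty}\frac{\mathbb E\|\pi-w\|^2}{\mathbb E\|\hat w^{\rm ML}-w\|^2}\ge\frac b{33}.
$$

## 4. Proofs

Label the items so that $w_1\ge\dots\ge w_n$, and put $s=\sum_iw_i^2$ and $t=\sum_iw_i^3$. The following estimates take the place of a bound on the dynamic range.

**Lemma 1.** *For every score vector:*

1. *$g_i\ge i/2$ and $1/g_i\le w_i+s\le2\mu$. Consequently, $\sum_i1/g_i\le5\log n$.*
2. *$n^{-2}\le s^2\le t\le V_*\le V_{\rm RC}\le4t\le4\mu^2$.*
3. *$\sum_ih_i^{-2}\le38\,\mu V_*$.*

*Proof.* For $j\le i$ we have $q_{ij}\ge1/2$, so $g_i\ge i/2$. Hence $\sum_i1/g_i\le2(1+\log n)\le5\log n$. Jensen's inequality with weights $w_j$ gives
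$$g_i\ge\frac1{w_i+s},\qquad h_i\ge g_i^2,\qquad t\ge s^2.$$
Also $1/n\le s\le\mu$ and $h_i\le w_i^{-2}$. Therefore
$$t\le V_*\le V_{\rm RC}\le\sum_iw_i(w_i+s)^2=t+3s^2\le4t.$$

For part 3, use $h_i^{-2}\le g_i^{-4}$. The items with $w_i\ge s$ contribute at most $16\sum_iw_i^4\le16\mu t$. The others contribute at most
$$16\sum_i\min(s,1/i)^4\le16\int_0^\infty\min(s,1/x)^4\,dx=\tfrac{64}3s^3\le\tfrac{64}3\mu t.\qquad\square$$

### 4.1. Proof of Theorem 1: Worst-case efficiency

We deduce the theorem from Theorems 2–4, which are proved afterwards. Moving from $w$ to any $w'\in\mathcal N_\eta(w)$ changes each of $\varepsilon$, $V_{\rm RC}$ and $V_*$ by a factor of at most $e^{5\eta}$.

**Part (a).** By Theorems 3 and 2, the left side is at most $\frac98(1+C\eta)V_*/(kp)$. Since $\mu\le\mu/p\le2\varepsilon=2\eta^3$, Theorem 4 gives $R_\eta(w)\ge(1-C\eta)V_*/(kp)$. This proves (a).

**Part (b).** Choose $b$ so that $V_{\rm RC}/V_*\ge9/8-\delta/2$. By Theorem 3, it is enough to show that
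$$
\mathbb E\|\hat w^{\rm ML}-w\|^2\le(1+o(1))\frac{V_*}{kp} \tag{2}
$$
along every sequence of score vectors with bounded dynamic range. We then apply (2) to a near-worst point of each neighborhood. We use the following published expansion.

**Lemma 2** (Gao, Shen and Zhang 2023, Proposition 2.1 and Theorem 2.2). *Suppose that the dynamic range is bounded and $d/(\log n)^{3/2}\to\infty$. Let $\theta$ be the centered log-scores. With probability $1-O(n^{-10})$, the centered MLE $\hat\theta$ exists, $\max_i|\hat\theta_i-\theta_i|=o(1)$, and uniformly in $i$,*
$$
\hat\theta_i-\theta_i=(1+o(1))z_i+o\big((kd)^{-1/2}\big),
$$
*where*
$$
z_i=\frac1{\gamma_i}\sum_{j:(i,j)\in E}(a_{ji}-q_{ji}),\qquad\gamma_i=\sum_{j:(i,j)\in E}q_{ij}q_{ji}.
$$

By Bernstein's inequality, with probability $1-O(n^{-10})$ the graph satisfies $\gamma_i=(1+o(1))pw_ih_i\asymp d$ for all $i$. Conditionally on such a graph,
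$$\mathbb Ez_i^2=\frac1{k\gamma_i},\qquad \mathbb E\langle w,z\rangle^2\le2\sum_i\frac{w_i^2}{k\gamma_i}.$$
Put $J=\operatorname{diag}(w)-ww^T$. Since $\|w\|\to0$, these bounds give
$$\mathbb E\|Jz\|^2=(1+o(1))\frac{V_*}{kp},\qquad \mathbb E\|z\|^2=O\Big(\frac1{kp}\Big).$$

With $z_i'=e^{\hat\theta_i-\theta_i}-1$, we have exactly $\hat w^{\rm ML}-w=Jz'/(1+\langle w,z'\rangle)$. On the event of Lemma 2, the denominator is $1+o(1)$, and
$$\|z'-z\|\le o(1)\big(\|z\|+(kp)^{-1/2}\big).$$
Now $\|J\|_2\le\mu=O(1/n)$ and $V_*\ge n^{-2}$, so replacing $z'$ by $z$ has a negligible effect. The exceptional events contribute $O(n^{-10})$, which is also negligible because $k$ is fixed. This proves (2). $\square$

### 4.2. Proof of Theorem 2: The constant 9/8

We write $9V_*-8V_{\rm RC}$ as a sum of squares plus a sum over pairs, and charge each pair to its stronger member. The next lemma shows that each item's square covers its charges.

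**Lemma 3.** *Let $U$ be a positive random variable with finitely many values and mean $\alpha$. For $u>0$, define*
$$
\Phi(u)=(1+\alpha)\Big/\ \mathbb E\frac{(1+U)^2}{U+u}.
$$
*Then*
$$
D:=\mathbb E\big[(1-U)_+\big(\Phi(U)^2-U\big)\big]\le\frac{(3\alpha-1)^2}8 .
$$

*Proof of Theorem 2.* Start from the identity
$$\frac{u(x-u)}{(x+u)^2}=\frac{3x}{x+u}-1-\frac{2x^2}{(x+u)^2}.$$
Set $x=w_i$ and $u=w_j$, multiply by $w_j$, and sum over $j$. This gives
$$\sum_j\frac{w_j^2(w_i-w_j)}{(w_i+w_j)^2}=3w_ig_i-1-2w_i^2h_i.$$
Expanding the square below, we obtain
$$
w_i\Big(\frac9{h_i}-\frac8{g_i^2}\Big)=\frac{w_i}{h_i}\Big(3-\frac{4w_ih_i}{g_i}\Big)^2+8\sum_jS_{ij},
\qquad S_{ij}=\frac{w_iw_j^2(w_i-w_j)}{(w_i+w_j)^2g_i^2}. \tag{3}
$$
Since $S_{ii}=0$ and $S_{ji}\le0$ for $j>i$,
$$
\sum_{i\le K}\sum_jS_{ij}=\sum_{i\le K}\Big(\sum_{j>i}S_{ij}+\sum_{i<j\le K}S_{ji}\Big)\ge\sum_{i\le K}\sum_{j>i}(S_{ij}+S_{ji}).
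$$
Hence the sum of (3) over $i\le K$ is at least $\sum_{i\le K}w_iT_i$, where
$$
T_i=\frac1{h_i}\Big(3-\frac{4w_ih_i}{g_i}\Big)^2-8\sum_j\frac{w_j(w_i-w_j)_+}{(w_i+w_j)^2}\Big(\frac{w_i}{g_j^2}-\frac{w_j}{g_i^2}\Big).
$$

Fix $i$. Draw an index $j$ with probability $w_j/(h_i(w_i+w_j)^2)$, and put $U=w_j/w_i$. For every $u>0$,
$$
\sum_j\frac{w_j}{uw_i+w_j}=w_ih_i\,\mathbb E\frac{(1+U)^2}{U+u}.
$$
Taking $u=1$ gives $g_i=w_ih_i(1+\alpha)$. Taking $u=w_l/w_i$ gives $g_i/g_l=\Phi(w_l/w_i)$ for every $l$. Substituting these into $T_i$,
$$
T_i=\frac{(3\alpha-1)^2-8D}{h_i(1+\alpha)^2},
$$
which is nonnegative by Lemma 3. This proves the inequality.

For the scores of Theorem 1(b), the strong items have score $\mu$ and total score $2/3$. Each of them has
$$
\mu g_i=\frac13+\frac b{3(b+1)},\qquad \mu^2h_i=\frac16+\frac{b^2}{3(b+1)^2}.
$$
Each weak item has $g_i\ge b/(6\mu)$, so the weak items together contribute at most $12\mu^2/b^2$ to either sum. Thus $V_{\rm RC}=\mu^2(\frac32+O(1/b))$ and $V_*=\mu^2(\frac43+O(1/b))$. $\square$

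#### 4.2.1. Proof of Lemma 3

*A change of variable.* Define
$$
H(u)=\mathbb E\frac{1+U}{U+u}=1+(1-u)\,\mathbb E\frac1{U+u},\qquad \phi(u)=\frac{1+\alpha}{H(u)}-u.
$$
Since $\mathbb E\frac{(1+U)^2}{U+u}=1+\alpha+(1-u)H(u)$, we have $\Phi=(\phi+u)/(1+\phi)$. Therefore
$$
D=\mathbb E\Big[(1-U)_+^2\,\frac{\phi(U)^2-U}{(1+\phi(U))^2}\Big]. \tag{4}
$$

Let $M_r(u)=\mathbb E[(1+U)(U+u)^{-r}]/(1+\alpha)$. These are the moments of $1/(U+u)$ under a probability law that does not depend on $u$, and $\phi=1/M_1-u$. As $M_1<1/u$, we have $\phi>0$. By Cauchy–Schwarz,
$$
\phi'=\frac{M_2}{M_1^2}-1\ge0,\qquad\phi''=\frac{2(M_2^2-M_1M_3)}{M_1^3}\le0 .
$$
Also $\phi(1)=\alpha$. So $\phi$ is concave, and $0<\phi\le\alpha$ on $(0,1]$.

*The case $\alpha\ge1$.* By (4),
$$D\le\frac{\alpha^2}{(1+\alpha)^2}\le\frac{\alpha^2}4\le\frac{(3\alpha-1)^2}8.$$

*The case $\alpha<1$.* Put $N_r=\mathbb E(1-U)_+^r$. These numbers are positive, and $N_1\ge\max(N_2,1-\alpha)$. Put
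$$
m=\frac{\mathbb E[U(1-U)_+^2]}{N_2}=1-\frac{N_3}{N_2}\in(0,1).
$$
The function $x/(1+x)^2$ increases on $[0,1]$. Hence, for $0<u\le1$,
$$
\frac{\phi(u)^2-u}{(1+\phi(u))^2}\le\frac{\alpha\phi(u)-u}{(1+\alpha)^2}.
$$
The right side is concave in $u$. Applying Jensen's inequality in (4), with weights $(1-U)_+^2/N_2$, gives
$$
D\le N_2\,\frac{\alpha\phi(m)-m}{(1+\alpha)^2}=\frac{N_2}{1+\alpha}\Big(\frac\alpha{H(m)}-m\Big). \tag{5}
$$

To bound $H(m)$, use Cauchy–Schwarz twice:
$$
N_1^2\le\mathbb E\frac1{U+m}\cdot\mathbb E\big[(1-U)_+^2(U+m)\big]=2mN_2\,\mathbb E\frac1{U+m},
$$
$$
N_2^2\le N_1N_3=(1-m)N_1N_2 .
$$
Together these yield
$$H(m)\ge1+\frac{(1-m)N_1^2}{2mN_2}\ge1+\frac{N_1}{2m}.$$
Inserting this in (5), and using $N_1\ge1-\alpha$,
$$
D\le\frac{N_2\;m(2\alpha-N_1-2m)}{(1+\alpha)(N_1+2m)}\le\frac{N_2}{(1+\alpha)(N_1+2m)}\cdot m(3\alpha-1-2m).
$$
The first factor lies in $(0,1)$. The second is a quadratic in $m$ whose maximum over the real line is $(3\alpha-1)^2/8$. $\square$

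### 4.3. Proof of Theorem 3: Random sampling

We take $c$ small enough that $2\mu\le p$. As in Gao et al. (2023), we subtract an explicit linear term and study the equation satisfied by the remainder. To avoid any dependence on $b$, we control the remainder through the symmetric part of the transition rates. Off the diagonal, this part does not depend on the outcomes, because $a_{ij}+a_{ji}=1$ on every edge. The same fact underlies the classical eigenvalue bounds for tournament matrices (Brauer and Gentry 1968).

For $i\ne j$, put $Z_{ij}=a_{ij}/p$ and $\Delta_{ij}=Z_{ij}-q_{ij}$. Then
$$
\mathbb E\Delta_{ij}=0,\qquad|\Delta_{ij}|\le1/p,\qquad\mathbb E\Delta_{ij}^2\le q_{ij}/p. \tag{6}
$$
Define the matrix $M$ by $(My)_i=\sum_{j\ne i}(Z_{ij}y_i-Z_{ji}y_j)$, so that (1) reads $M\pi=0$. Let $\zeta=-Mw$. Then $\zeta_i=\sum_{j\ne i}\zeta_{ij}$, where
$$
\zeta_{ij}=-\zeta_{ji}=\mathbb I\{(i,j)\in E\}\,\frac{w_i+w_j}p\,(q_{ij}-a_{ij}),\qquad \mathbb E\zeta_{ij}=0,\qquad\mathbb E\zeta_{ij}^2=\frac{w_iw_j}{kp}. \tag{7}
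$$
Variables attached to different unordered pairs are independent. So for every fixed $y$,
$$
\mathbb E\langle y,\zeta\rangle^2=\frac1{kp}\sum_{i<j}w_iw_j(y_i-y_j)^2\le\frac1{kp}\sum_iw_iy_i^2 .
$$

Set
$$x_i=\zeta_i/g_i,\qquad r=\pi-w-x,\qquad\rho=Mr=\zeta-Mx,\qquad v=\frac{V_{\rm RC}}{kp}.$$
Since $\mathbb E\zeta_i^2=w_i(1-w_i)/(kp)$, we have
$$
(1-\mu)v\le\mathbb E\|x\|^2\le v,\qquad\mathbb E\langle y,x\rangle^2\le v\quad\text{whenever }\max_i|y_i|\le1. \tag{8}
$$

**Lemma 4.** *There is an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le2ne^{-c'p/\mu}$ on which, for all $y\in\mathbb R^n$,*
$$
y^TMy\ge\frac14\sum_ig_iy_i^2-\frac12\Big(\sum_iy_i\Big)^2 .
$$

**Lemma 5.** *We have $\mathbb E\sum_i\rho_i^2/g_i\le Cv\log n/p$.*

*Proof of Theorem 3.* Apply Lemma 4 to $r$, noting that $\sum_ir_i=-\sum_ix_i$. On $\mathcal G$,
$$
\frac14\sum_ig_ir_i^2\le\langle r,\rho\rangle+\frac12\Big(\sum_ix_i\Big)^2
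\le\frac18\sum_ig_ir_i^2+2\sum_i\frac{\rho_i^2}{g_i}+\frac12\Big(\sum_ix_i\Big)^2 .
$$
Lemma 1 gives $\|r\|^2\le2\mu\sum_ig_ir_i^2$. By Lemma 5 and (8), it follows that $\mathbb E[\|r\|^2;\mathcal G]\le C\varepsilon v$.

For every outcome, $|\zeta_{ij}|\le\mu/p\le1$ and $1/g_i\le1$. Hence $\|x\|^2\le n^3$ and $\|r\|^2\le4n^3$. If $\varepsilon\le c'/7$, then
$$
\mathbb E[\|r\|^2;\mathcal G^c]\le8n^4(nk)^{-c'/\varepsilon}\le\frac8{n^3k}\le C\varepsilon v,
$$
because $\varepsilon\ge(\log2)/n$ and $v\ge1/(n^2k)$. Thus $\mathbb E\|r\|^2\le C\varepsilon v$. The theorem follows from $\pi-w=x+r$, Minkowski's inequality and (8). $\square$

#### 4.3.1. Proof of Lemma 4

Let $\Xi_{ij}=\mathbb I\{(i,j)\in E\}/p-1$ for $i\ne j$, and let $\Xi_{ii}=0$. We have $Z_{ij}+Z_{ji}=1+\Xi_{ij}$ for $i\ne j$, and $\sum_{j\ne i}q_{ij}=g_i-\frac12$. Therefore
$$
y^TMy=\sum_i\Big(g_i+\sum_{j\ne i}\Delta_{ij}\Big)y_i^2-\frac12\Big(\sum_iy_i\Big)^2-\frac12y^T\Xi y .
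$$
Let $X_{ij}=\Xi_{ij}/\sqrt{g_ig_j}$. The claimed inequality holds on the event
$$
\mathcal G=\Big\{\sum_{j\ne i}\Delta_{ij}\ge-\frac{g_i}2\text{ for all }i\Big\}\cap\Big\{\|X\|_2\le\frac12\Big\}.
$$
By (6) and Bernstein's inequality, the first condition fails at a given $i$ with probability at most $e^{-3pg_i/28}\le e^{-3p/(56\mu)}$.

For the second condition we use Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13). Let $X$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent and centered. Suppose that $|X_{ij}|\le\sigma_*$ and $\max_i\sum_j\mathbb EX_{ij}^2\le\sigma^2$. Then for all $u\ge0$,
$$
\mathbb P(\|X\|_2\ge4\sigma+u)\le n\,e^{-u^2/(C\sigma_*^2)} .
$$
By Lemma 1, we may take $\sigma_*=2\mu/p\le1$ and $\sigma^2=10\mu\log n/p\le10\varepsilon$. For small $c$ we have $4\sigma\le1/4$. Taking $u=1/4$ completes the proof. $\square$

#### 4.3.2. Proof of Lemma 5

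Substituting $Z_{ij}=q_{ij}+\Delta_{ij}$ and $g_ix_i=\zeta_i$ into $\rho=\zeta-Mx$ gives
$$
\rho_i=\underbrace{\sum_jq_{ji}x_j}_{\rho_{i1}}
-\underbrace{x_i\sum_{j\ne i}\Delta_{ij}}_{\rho_{i2}}
+\underbrace{\sum_{j\ne i}\Delta_{ji}\frac{\zeta_j-\zeta_{ji}}{g_j}}_{\rho_{i3}}
+\underbrace{\sum_{j\ne i}\frac{\Delta_{ji}\zeta_{ji}}{g_j}}_{\rho_{i4}} .
$$

*Bounding $\rho_{i1}$.* By (8), $\mathbb E\rho_{i1}^2\le v$.

*Bounding $\rho_{i2}$.* The pairs $(\Delta_{ij},\zeta_{ij})$, $j\ne i$, are independent and centered. Expand the product and apply Cauchy–Schwarz to the mixed terms. With all sums over $j\ne i$,
$$
\mathbb E\Big[\Big(\sum\Delta_{ij}\Big)^2\Big(\sum\zeta_{ij}\Big)^2\Big]
\le\sum\mathbb E[\Delta_{ij}^2\zeta_{ij}^2]+3\Big(\sum\mathbb E\Delta_{ij}^2\Big)\Big(\sum\mathbb E\zeta_{ij}^2\Big)
\le\Big(\frac1{p^2}+\frac{3g_i}p\Big)\frac{w_i}{kp}.
$$
Since $pg_i\ge p/(2\mu)\ge1$, this gives $\sum_i\mathbb E\rho_{i2}^2/g_i\le4v/p$.

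*Bounding $\rho_{i3}$.* The variables $\zeta_j-\zeta_{ji}$, $j\ne i$, depend only on pairs that do not contain $i$. Conditioning on those pairs,
$$\mathbb E\rho_{i3}^2\le\frac1p\sum_j\frac{w_j}{kp\,g_j^2}=\frac vp.$$

*Bounding $\rho_{i4}$.* The summands are independent. By (6) and (7), the variance is at most $w_iv/p^2\le v/p$. Also $\mathbb E[\Delta_{ji}\zeta_{ji}]=-w_jq_{ji}/(kp)$, so by Cauchy–Schwarz,
$$
(\mathbb E\rho_{i4})^2\le\frac1{(kp)^2}\Big(\sum_j\frac{w_j}{g_j}\Big)^2\le\frac{V_{\rm RC}}{(kp)^2}\le\frac vp .
$$

Combining the four bounds,
$$\mathbb E\sum_i\frac{\rho_i^2}{g_i}\le4\Big(\frac{4v}p+\frac{4v}p\sum_i\frac1{g_i}\Big).$$
Lemma 1 finishes the proof. $\square$

### 4.4. Proof of Theorem 4: Information-theoretic lower bound

We use the van Trees inequality (Gill and Levit 1995). Consider a smooth one-parameter model with Fisher information $I(\theta)$. Take a smooth prior density on an interval, vanishing at its endpoints, with Fisher information $I_0$. Every estimator $\hat\psi$ of a smooth function $\psi(\theta)$ satisfies
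$$
\mathbb E(\hat\psi-\psi(\theta))^2\ge\frac{(\mathbb E\psi'(\theta))^2}{\mathbb EI(\theta)+I_0},
$$
where the expectations include the prior.

Let $\theta_1,\dots,\theta_n$ be independent, each with density $\frac{15}{8\eta}(1-4\theta^2/\eta^2)^2$ on $[-\eta/2,\eta/2]$. This density has $I_0=40/\eta^2$. Put $w_i'=w_ie^{\theta_i}/\sum_jw_je^{\theta_j}$, so that $w'\in\mathcal N_\eta(w)$.

Condition on all coordinates except $\theta_i$, and take $\psi=w_i'$. Then
$$
\psi'=w_i'(1-w_i')\ge e^{-2\eta}(1-\mu)w_i,\qquad
I=kp\sum_{j\ne i}\frac{w_i'w_j'}{(w_i'+w_j')^2}\le e^{4\eta}kp\,w_ih_i .
$$
Apply the inequality, average over the other coordinates, and sum over $i$. A supremum of the risk dominates its average, so
$$
R_\eta(w)\ge e^{-8\eta}(1-\mu)^2\sum_i\frac{w_i^2}{kp\,w_ih_i+40/\eta^2}
\ge\frac{e^{-8\eta}(1-\mu)^2}{kp}\Big(V_*-\frac{40}{kp\,\eta^2}\sum_i\frac1{h_i^2}\Big).
$$
The second step uses $1/(y+z)\ge1/y-z/y^2$. Part 3 of Lemma 1 now gives the theorem when its right side is positive. Otherwise there is nothing to prove. $\square$

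### 4.5. Proof of Theorem 5: Dependence on the dynamic range

*Upper bound.* The function $(x+y)(y+z)(z+x)/(xyz)$ is scale invariant and convex in each variable separately. On $[1,b]^3$ it is therefore largest at a vertex, where it is at most $2(b+1)^2/b$. For $w\in\mathcal S_b$, this gives
$$
w_ig_i^2=\sum_{j,l}\frac{w_iw_jw_l}{(w_i+w_j)(w_i+w_l)}\ge\frac b{2(b+1)^2}\sum_{j,l}(w_j+w_l)=\frac{nb}{(b+1)^2}.
$$
Hence $V_{\rm RC}\le(b+1)^2\|w\|^2/(nb)$. Theorem 3 applies because $\varepsilon\le\varepsilon_b$.

*Lower bound.* By enlarging $C$, we may assume that $b\ge4$. Let $\eta=\varepsilon_b^{1/3}$ and $\beta=be^{-2\eta}$, which is at least $b/2$ for small $c$. Give $m=\lceil n\beta^{-3/2}\rceil$ items the score $\beta/W$ and the others the score $1/W$, where
$$W=m\beta+n-m\le n(1+\beta^{-1/2}+b/n).$$
Then $\mathcal N_\eta(w)\subset\mathcal S_b$, and $\|w'\|^2\le e^{2\eta}s$ on this neighborhood. By Lemma 1,
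$$
\frac{V_*}s\ge\frac ts\ge\frac{m\beta^3}{W(m\beta^2+n)}\ge\frac\beta{W(1+\beta^{-1/2})}.
$$
Finally, $b/n$ and $\mu/p$ are both at most $b/d\le2\varepsilon_b$. Theorem 4 gives the claim. $\square$

### 4.6. Proof of Proposition 1: General graph

Take $b$ strong items of score $b/W$. Add $b^2$ disjoint cliques, each consisting of $b$ weak items of score $1/W$, where $W=b^2+b^3$. Join every weak item to every strong item. The vectors with zero sum split into four orthogonal subspaces:

1. vectors that vanish on the strong items and sum to zero on each clique;
2. zero-sum vectors that vanish on the strong items and are constant on each clique;
3. zero-sum vectors supported on the strong items;
4. the one remaining direction.

The nontrivial eigenvalues of the simple random walk are $-\frac1{2b-1}$, $\frac{b-1}{2b-1}$, $0$ and $-\frac b{2b-1}$. So its spectral gap is at least $1/3$.

Both estimators are bounded, and both are smooth functions of $(a_{ij})$ near its mean. As $k\to\infty$, $k$ times each risk therefore converges to the trace of the covariance given by the delta method.

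For the MLE this covariance is $JL^{+}J$. Here $J=\operatorname{diag}(w)-ww^T$, and $L^+$ is the pseudoinverse of the Laplacian $L$ with edge weights $q_{ij}q_{ji}$. These weights equal $1/4$ inside the cliques and are at least $1/(4b)$ elsewhere. Both $J$ and $L$ act as scalars on each subspace:

| Subspace | Dimension | $WJ$ | $L$ |
|---|---|---|---|
| 1 | $b^2(b-1)$ | $1$ | $\ge b/4$ |
| 2 | $b^2-1$ | $1$ | $\ge1/4$ |
| 3 | $b-1$ | $b$ | $\ge b^2/4$ |
| 4 | $1$ | $\le b$ | $\ge b^2/4$ |

The trace is thus at most $(8b^2+4b+4)/W^2\le11b^2/W^2$.

For Rank Centrality, let $y$ be a unit vector in subspace 1. For every item $i$,
$$\sum_{j:(i,j)\in E}q_{ij}(y_i-y_j)=\lambda y_i,\qquad\lambda=\frac b2+\frac{b^2}{b+1}\le\frac{3b}2.$$
Linearize (1) and take the inner product with $y$. The limiting variance of $\sqrt k\,\langle y,\pi-w\rangle$ is
$$
\frac1{\lambda^2}\sum_{\{i,j\}\in E}w_iw_j(y_i-y_j)^2=\frac{b+b^2}{\lambda^2W^2}\ge\frac{4(b+1)}{9bW^2}.
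$$
Summing over an orthonormal basis of subspace 1, the trace is at least $4b(b^2-1)/(9W^2)\ge b^3/(3W^2)$. The ratio of the two traces is at least $b/33$. $\square$

## 5. Discussion

With randomly chosen pairs, Rank Centrality can be far from efficient for individual weak items, yet its total squared error is within a factor $9/8+o(1)$ of the best possible. Equivalently, it asymptotically wastes at most one comparison in nine. This accounts for the agreement with the Cramér–Rao bound that Negahban et al. observed, since a difference of six percent is hard to see on a plot. The worst case is approached when equally strong items hold two thirds of the total score and much weaker items hold the rest.

Two questions remain open. First, Theorem 2 holds for every $n$, but its statistical meaning requires $\varepsilon$ to be small. We have not proved that $9/8$ bounds the ratio of the exact asymptotic risks in a round-robin tournament of fixed size as $k\to\infty$. Second, our sampling condition constrains $d$ rather than $kd$. We do not know the worst-case efficiency on sparser random graphs with many comparisons per pair.
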